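# The Price of Separability in Spline αBB Underestimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spline αBB method of Meyer and Floudas computes a vector α on every cell of a grid, and then retains only the largest value of $\alpha_i$ in each slab perpendicular to the $i$th axis. This paper determines how much tightness the second step can cost. For nonnegative α vectors on a uniform grid with $N$ intervals per variable, the maximum separation distance of the spline is compared with that of the best perturbation valid for all functions obeying the same cellwise bounds. The worst ratio is 1 for one variable. Up to constants depending only on the number $n$ of variables, it is $N^{3/4}$ for $n=2$, $N/\sqrt{\log N}$ for $n=3$, and $N$ for $n\ge4$. For a model in which nonconvex cells with unit α values are scattered independently, an explicit radial spline is shown to have optimal expected separation, up to a constant.

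**Key words:** αBB, Convex underestimator, Global optimization, Separability, Splines

## 1. Introduction

This paper concerns the assembly of local curvature bounds into a single convex underestimator. In the αBB method (Maranas and Floudas, 1994; Adjiman et al., 1998), a $C^2$ function $f$ on a box is underestimated by $f-q$, where $q$ is a nonnegative separable quadratic. Meyer and Floudas (2005) divide the box into cells and find, for each cell $c$, a vector $\alpha^c$ with

$$\nabla^2 f(x)+2\,\mathrm{diag}(\alpha^c)\succeq0\quad\text{for all }x\in c. \tag{1}$$

Their perturbation is a sum of univariate quadratic splines. On each interval, the curvature of the $i$th spline is set by the largest $\alpha_i^c$ in the whole slab of cells over that interval (see their Section 6.1).

Thus $nN^n$ numbers are computed on a grid with $N$ intervals per variable, and $nN$ of them are used. Meyer and Floudas observe that their underestimator performs better on univariate than on bivariate functions. They also formulate a general convexification problem in which $q$ has no prescribed form. It is natural to ask: *how much tighter could the underestimator be if all the computed α values were used?*

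A simple argument shows that the gain is at most of order $N$. We prove that the largest possible gain has order

$$1\ \ (n=1),\qquad N^{3/4}\ \ (n=2),\qquad \frac{N}{\sqrt{\log N}}\ \ (n=3),\qquad N\ \ (n\ge4).$$

The dependence on $n$ has the same origin as the smoothness threshold in Sard's theorem. A perturbation can be creased along a graph $x_1=F(x_2,\dots,x_n)$. One crease serves cells in many slabs if $F$ has many different, nearly critical values.

Other refinements of αBB address different sources of looseness. Akrotirianakis and Floudas (2004) use separable exponential perturbations, and Floudas and Kreinovich (2007) single out the quadratic and exponential forms by invariance arguments. Skjäl et al. (2012) allow nondiagonal quadratics with a constant Hessian. Hladík (2013) improves the evaluation of the Hessian. Gounaris and Floudas (2008a, b) use piecewise αBB data to approach univariate convex envelopes, and treat several variables through projections. Zha et al. (2026) study separable estimators of $f$ itself. To our knowledge, the spline has not previously been compared with the best perturbation for its own data.

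Several ideas below are borrowed. Functions with many critical values go back to Whitney (1935), and the device of adding univariate Cantor-type functions is that of Grinberg (1985). The link between creases of convex functions and graphs of d.c. functions is due to Zajíček (1979). The upper bounds use the parametrization of Minty (1962); see also Alberti and Ambrosio (1999). The case $n=3$ corresponds to the borderline Sard theorems in the plane (Bates, 1993; Pavlica and Zajíček, 2006). It requires a logarithmic improvement of the elementary count of critical values (cf. Yomdin, 1983), which we prove in Lemma 4.3.

Section 2 defines the comparison and states the main theorem. Section 3 constructs the extremal data, and Section 4 proves the matching upper bounds. Section 5 gives an explicit nonseparable spline and analyzes it on random data.

## 2. Valid Perturbations and the α Spline

After scaling, the domain is $\mathbf x=[0,1]^n$. Let $N\ge2$, $h=1/N$, $L=\log N$ and $I_k=[(k-1)h,kh]$. A *cell* is a product of $n$ such intervals. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $n$, and $A\asymp B$ if also $B\lesssim A$.

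DEFINITION. A *table* $\alpha$ assigns a vector $\alpha^c\in\mathbb R^n_+$ to each cell. A continuous function $q\ge0$ on $\mathbf x$ is *valid* for $\alpha$ if $f-q$ is convex for every $C^2$ function $f$ that satisfies (1) on all cells.

LEMMA 2.1. *A continuous $q\ge0$ is valid if and only if $-q$ is convex on $\mathbf x$ and $-q-\sum_i\alpha_i^cx_i^2$ is convex on each cell $c$.*

*Proof.* Suppose the conditions hold. Then $f-q$ is convex on each cell. Along any segment, its slope can only jump upward at a cell boundary, so it is convex on $\mathbf x$.

Conversely, let $q$ be valid. Taking $f=0$ shows that $-q$ is convex. Given a ball of radius $2r$ about $z$ in the interior of $c$, the function
$$f(x)=-\sum_i\alpha_i^cx_i^2+K\big(|x-z|^2-r^2\big)_+^3$$
satisfies (1) on all cells when $K$ is large. Hence $-q-\sum_i\alpha_i^cx_i^2$ is convex near every interior point of $c$, and therefore on $c$. □

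Let $a_i^k$ be the largest $\alpha_i^c$ among the cells whose $i$th side is $I_k$. The *α spline* of Meyer and Floudas is $\sum_i q_i(x_i)$, where $q_i$ is $C^1$, vanishes at 0 and 1, and has $q_i''=-2a_i^k$ on $I_k$. Explicitly,
$$q_i(t)=2\sum_k a_i^k\int_{I_k}\Gamma(t,\tau)\,d\tau,\qquad \Gamma(t,\tau)=\min(t,\tau)-t\tau .$$
Let $S(\alpha)$ be the maximum of the spline, which is its maximum separation distance. Define
$$G(\alpha)=\inf\{\max_{\mathbf x}q:\ q\text{ valid for }\alpha\},\qquad R_n(N)=\sup_{\alpha\ne0}\frac{S(\alpha)}{G(\alpha)} .$$
A valid $q$ is concave and nonnegative, so $\max q/(n+1)\le\int_{\mathbf x}q\le\max q$. Measuring separation by volume would therefore change only the constants.

Put $\omega(t)=\min(t,1-t)$ and $\rho_i^k=a_i^k\,h\,\omega\big((k-\tfrac12)h\big)$.

LEMMA 2.2. *The spline is the pointwise least separable valid perturbation. Moreover,*
$$\tfrac12\sum_{i,k}\rho_i^k\le S(\alpha)\le2\sum_{i,k}\rho_i^k,\qquad \rho_i^k\le2G(\alpha). \tag{2}$$

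*Proof.* The spline is valid by Lemma 2.1. If $q$ is separable and valid, then $q$ minus the spline is concave and is nonnegative at the vertices, hence everywhere.

We have $\Gamma(t,\tau)\le\omega(\tau)=2\Gamma(\frac12,\tau)$. The mean of $\omega$ on $I_k$ lies between its midpoint value and half that value. This gives the bounds on $S$.

Finally, restrict a valid $q$ to a line parallel to $e_i$ through a cell attaining $a_i^k$. On this line $q-2a_i^k\int_{I_k}\Gamma(\cdot,\tau)\,d\tau$ is concave, and it is nonnegative at both ends. At $x_i=\frac12$ we obtain $q\ge\rho_i^k/2$. □

THEOREM 2.3. *For $N\ge2$ we have $R_1(N)=1$ and*
$$R_2(N)\asymp N^{3/4},\qquad R_3(N)\asymp\frac N{\sqrt{\log N}},\qquad R_n(N)\asymp N\quad(n\ge4).$$

Lemma 2.2 gives $R_1=1$ and $1\le R_n\le4nN$. We may therefore assume that $N$ is large. The lower bounds follow from Propositions 3.1 and 3.3, and the remaining upper bounds from Propositions 4.2 and 4.4.

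## 3. Geometric Interpretation and Lower Bounds

Call a table *transversal* if there are cells $c_1,\dots,c_N$, the first side of $c_k$ being $I_k$, such that $\alpha^{c_k}=e_1$ and all other cells carry zero. All transversal tables have the same spline, namely the classical perturbation $x_1(1-x_1)$. Thus $S=\frac14$.

**Illustration 1:** Let the cells $c_k$ lie on the main diagonal. For valid $q$, the function $q(t,\dots,t)+t^2$ is concave. Hence $\max q\ge\frac14$, and the spline is optimal. In the tables below, the cells lie instead along graphs that are nearly perpendicular to $e_1$ where they meet the cells.

To bound $G$ for a transversal table, it suffices to find a $C^{1,1}$ function $u$ with $\nabla^2u\succeq0$ almost everywhere and $\nabla^2u\succeq2e_1e_1^T$ almost everywhere on each $c_k$. Then $q=\max u-u$ is valid, so $G\le\operatorname{osc}u:=\max u-\min u$. We write $x$ for $x_1$ and $y$ for the other variables.

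PROPOSITION 3.1. *For $n=2$ there is a transversal table with $G\lesssim N^{-3/4}$.*

*Proof.* Let $m=\lceil N^{3/4}\rceil$ and $\lambda=mh$. For $r=1,\dots,m$, choose a grid interval $Y_r$ containing $(r-\frac12)/m$. For $k=jm+r$, put $c_k=I_k\times Y_r$. On this cell $|x-\lambda y-j\lambda|\le3h/2$.

Let $\Psi''=4$ within distance $3h/2$ of $\lambda\mathbb Z$, and let $v''=4\lambda^2$ on $\bigcup_rY_r$. Let both second derivatives vanish elsewhere, and let $\Psi,\Psi',v,v'$ vanish at 0. The function
$$u(x,y)=\Psi(x-\lambda y)+v(y)$$
is convex. On $c_k$, its Hessian form at $(\xi,\eta)$ is
$$4(\xi-\lambda\eta)^2+4\lambda^2\eta^2\ge2\xi^2 .$$
Its oscillation is $\lesssim h/\lambda+\lambda^2mh=1/m+\lambda^3\lesssim N^{-3/4}$. □

In higher dimensions the lines are replaced by graphs with many flat pieces.

LEMMA 3.2. *Let $b\in\{4,8\}$ and $J\ge1$. There is a $C^{1,1}$ function $\varphi$, constant on each side of an interval $[0,\Lambda]$, with $|\varphi'|\le2$ and $|\varphi''|\le4$, that takes each value*
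$$\sum_{j=1}^J\epsilon_jb^{-j},\qquad \epsilon_j\in\{0,1\},$$
*on a subinterval of $[0,\Lambda]$ of length $2^{-J}$. Here $\Lambda\le1+J/2$ if $b=4$, and $\Lambda\le3$ if $b=8$.*

*Proof.* Arrange the plateaus in increasing order. Bridge a gap $g$ between consecutive values over an interval of length $\sqrt g$, with $\varphi''=4$ on its first half and $\varphi''=-4$ on its second. There are $2^{j-1}$ consecutive pairs whose digits first differ in position $j$, and for them $g\le b^{-j}$. Hence $\Lambda\le1+\sum_{j\le J}2^{j-1}b^{-j/2}$. □

PROPOSITION 3.3. *For large $N$ there is a transversal table with $G\lesssim\sqrt L/N$ if $n=3$, and with $G\lesssim1/N$ if $n\ge4$.*

*Proof.* We use $\nu$ of the variables $y_i$, and put $b=2^\nu$ and $\lambda=b^Jh$. Any further variables play no role.

* If $n=3$, take $\nu=2$, choose $J$ so that $\frac14L^{-1/2}<\lambda\le L^{-1/2}$, and put $\psi(t)=\varphi(-\log t)$.
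* If $n\ge4$, take $\nu=3$, choose $J$ so that $\frac18<\lambda\le1$, and put $\psi(t)=\varphi(3t)$.

In the first case the plateaus of $\psi$ have length at least $e^{-1}(2\sqrt e)^{-J}$, while $h\le4^{-J}$. In the second they have length at least $2^{-J}/3$, while $h\le8^{-J}$. For large $N$, each plateau therefore contains a grid interval.

Define
$$F(y)=\lambda\sum_{i=1}^\nu2^{i-1}\psi(y_i).$$
Every digit in base $b$ has the form $\sum_i2^{i-1}\epsilon_i$. So for each $r=0,\dots,b^J-1$ there is a grid cube $Y_r$ on which $F=rh$. For $k-1=jb^J+r$, put $c_k=I_k\times Y_r$. On this cell, $\nabla F=0$ and $x-F(y)\in[0,h]+\lambda\mathbb Z$.

Let $\Phi$ be a $\lambda$-periodic $C^{1,1}$ function with
$$\Phi''=h^{-1}\mathbf 1_{[0,h]+\lambda\mathbb Z}-\lambda^{-1}.$$
Then $|\Phi'|\le1$ and $\operatorname{osc}\Phi\le\lambda$. Consider
$$U(x,y)=\Phi\big(x-F(y)\big)+\frac{2x^2}\lambda+\sum_{i=1}^\nu v(y_i),\qquad v''\ge\lambda\big(42\psi'^2+4|\psi''|\big).$$
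With $\tau=\langle\nabla F,\eta\rangle$, its Hessian form at $(\xi,\eta)$ is
$$\Phi''\,(\xi-\tau)^2-\Phi'\,\eta^T\nabla^2F\,\eta+\frac{4\xi^2}\lambda+\sum_iv''(y_i)\eta_i^2 .$$
We have $(\xi-\tau)^2\le2\xi^2+2\tau^2$, and
$$\tau^2\le21\lambda^2\sum_i\psi'(y_i)^2\eta_i^2,\qquad |\eta^T\nabla^2F\,\eta|\le4\lambda\sum_i|\psi''(y_i)|\eta_i^2 .$$
The form is therefore nonnegative, and it is at least $\xi^2/h$ on each $c_k$. Taking $u=2hU$ gives
$$G\lesssim h\,(1/\lambda+\operatorname{osc}v).$$

For $n\ge4$, take $v(t)=Ct^2$. For $n=3$, the function $\psi'^2+|\psi''|$ is $O(t^{-2})$ and vanishes for $t<e^{-\Lambda}$. We may take $v(t)=-C\lambda\log(t+e^{-\Lambda})$, whose oscillation is $O(\lambda L)$. Then $G\lesssim h(1/\lambda+\lambda L)\lesssim h\sqrt L$. □

These tables arise from actual functions. For those functions the loss cannot be repaired by finer knots, by negative α values, or by any other separable form.

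PROPOSITION 3.4. *Let $n\ge2$ and let $\alpha$ be transversal. There is a smooth $f$, with second derivatives bounded in terms of $n$ only, such that:*

(a) *the Gerschgorin formula*
$$\max\Big\{0,\ -\tfrac12\Big(\min_cf_{ii}-\sum_{j\ne i}\max_c|f_{ij}|\Big)\Big\}$$
*returns the table $\gamma\alpha$, where $\gamma\ge1$ depends only on $n$;*

(b) *every separable $q\ge0$ with $f-q$ convex has $\max q\ge\frac18$.*

*Proof.* Fix a smooth $\chi$, compactly supported in $(-\frac12,\frac12)^n$, that equals $-x_1^2$ on $[-\frac14,\frac14]^n$. With $z_k$ the center of $c_k$, put
$$f=K\sum_{i\ge2}x_i^2+h^2\sum_k\chi\big((x-z_k)/h\big).$$
For large $K$ the formula gives zero when $i\ge2$. When $i=1$, it gives a constant $\gamma\ge1$ on the cells $c_k$ and zero elsewhere. This proves (a).

For (b), $f$ is constant along the edges of $\mathbf x$ parallel to $e_1$, so the first summand $\tilde q_1$ of $q$ is concave. Also $\tilde q_1(t)+t^2$ is concave on the middle half of each $I_k$. As in Lemma 2.2, the value of $q$ at $x_1=\frac12$ is at least the integral of $\omega$ over these middle halves. That integral is at least $\frac18$. □

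## 4. Upper Bounds

### 4.1. SMOOTHING AND LOCALIZATION

Let $q$ be valid. Fix a smooth probability density $\theta$ with compact support in the interior of $\mathbf x$, and put
$$u(x)=-\int q\big((1-\tfrac h8)x+\tfrac h8z\big)\,\theta(z)\,dz. \tag{3}$$
This function is smooth and convex, and $-\max q\le u\le0$. Since $2(7/8)^2>1$, we have $\nabla^2u\succeq\mathrm{diag}(\alpha^c)$ on the concentric cube of side $3h/4$ in $c$. The concentric cube of side $h/2$ is called the *core* of $c$.

For the rest of this section, scale $q$ and $\alpha$ so that $\max q=1$. By (2) and symmetry, it suffices to bound $\sum_k\rho_k$, where $\rho_k:=\rho_1^k\le2$. For each $k$, select one cell attaining $a_1^k$. Call it a *$\rho$-cell* if $\rho_k\ge\rho$.

The gradient of $u$ may be large near the boundary, so we rescale there. The midpoint $t$ of a grid interval satisfies $\ell/4\le\omega(t)\le\ell/2$ for some $\ell\in\{1,\frac12,\frac14,\dots\}$ with $\ell\ge h$. The *type* of the interval consists of one such $\ell$ and an endpoint of $[0,1]$ nearest to $t$. There are $O(L)$ types, and at most $\ell N$ intervals of each type.

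A *block* consists of the selected cells with prescribed types in all directions. Its *block coordinates* are obtained by reflecting the chosen endpoints to 0 and dividing $x_i$ by $\ell_i$. In these coordinates:

* $u$ is convex on $[0,1]^n$, with values in $[-1,0]$;
* the cells have sides $h_i=h/\ell_i\in[h,1]$;
* the cores lie in $Q=[\frac18,\frac34]^n$, where $|\partial_iu|\le8$.

Since $a_1^k\ell_1^2h_1\ge\rho_k$, we also have
$$\nabla^2u\succeq\frac\rho{h_1}\,e_1e_1^T \tag{4}$$
on the core of a $\rho$-cell, and within a margin of $h_i/8$ around it in each direction $i$.

Let $T(z)=z+\nabla u(z)$ in block coordinates. It maps $Q$ into $[-9,9]^n$.

LEMMA 4.1. *Let $z,z'$ lie in the cores of different $\rho$-cells of a block. Then*
$$|T(z')-T(z)|^3\ge\frac{\rho h_1}{32}\min_ih_i .$$
*If $n=2$ and $|z_2'-z_2|\ge h_2$, then $|T(z')-T(z)|^3\ge\rho h_1h_2/32$.*

*Proof.* Put $\Delta=z'-z$. The cells lie in different slabs, so $|\Delta_1|\ge h_1/2$. Inequality (4) holds at $z+t\Delta$ for $0\le t\le\min_ih_i/(8|\Delta_i|)$. Integrating the Hessian along the segment gives
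$$D:=\langle\nabla u(z')-\nabla u(z),\Delta\rangle\ge\frac{\rho\Delta_1^2}{8h_1}\min_i\frac{h_i}{|\Delta_i|}.$$
Now $|T(z')-T(z)|$ is at least both $|\Delta|$ and $\sqrt D$. Hence
$$|T(z')-T(z)|^3\ge\frac{\rho\Delta_1^2}{8h_1}\min_i\frac{h_i|\Delta|}{|\Delta_i|}.$$
The first claim follows from $|\Delta|\ge|\Delta_i|$. For the second, use $|\Delta|\ge h_2$ in the term $i=1$. □

### 4.2. TWO VARIABLES

PROPOSITION 4.2. *If $n=2$, then $\sum_k\rho_k\lesssim N^{3/4}$.*

*Proof.* Suppose a block has $m$ $\rho$-cells, where $0<\rho\le2$. By (4), $T_1$ increases by at least $\rho/2$ along the horizontal midline of each core. Some value of $T_1$ is therefore attained on at least $m\rho/36$ of these midlines.

The points where it is attained lie in different rows, because $T_1$ is strictly increasing in $x_1$. By Lemma 4.1, their values of $T_2$ are separated by $(\rho h_1h_2/32)^{1/3}$. Hence
$$m\lesssim\rho^{-4/3}(h_1h_2)^{-1/3}=\rho^{-4/3}N^{2/3}(\ell_1\ell_2)^{1/3}.$$
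The factors $(\ell_1\ell_2)^{1/3}$ have bounded sum over the blocks. Consequently
$$\sum_k\rho_k=\int_0^2\#\{k:\rho_k\ge\rho\}\,d\rho\lesssim\int_0^2\min\{N,\rho^{-4/3}N^{2/3}\}\,d\rho\lesssim N^{3/4}.\qquad\square$$

### 4.3. A PACKING LEMMA

The next lemma is the source of the logarithm for $n=3$.

LEMMA 4.3. *Let $M\ge2$, and let $v_1,\dots,v_M\in\mathbb R^2$ satisfy $|v_i-v_j|^2\ge|i-j|$. Then their diameter $D$ satisfies $D^2\ge c_0M\log^2M$, where $c_0>0$ is an absolute constant.*

*Proof.* Define
$$d(v)=\min_i|v-v_i|,\qquad F(v)=\min_i\big(i+2|v-v_i|^2\big).$$
Let $i_0$ and $i$ attain these two minima, and put $e=|v-v_i|$. Then
$$2e^2-2d^2\le i_0-i\le(e+d)^2 .$$
It follows that $e\le3d$ and $|F-i_0|\le2d^2$. In particular, $|\nabla F|\le12d$ almost everywhere.

For $t\in[1,M]$, put $P_t=d^2+|F-t|$, so that $|\nabla P_t|\le14d$. Define
$$A_j=2^{-j}\inf_{t\in[1,M]}\operatorname{area}\{P_t<2^j\}.$$
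If $|i-t|\le\frac12$, then $P_t<1$ on the disc of radius $\frac13$ about $v_i$. Thus $A_0\ge\pi/9$ and $A_1\ge\pi/18$.

Let $j\ge2$ with $2^j\le M-1$, and let $1\le i\le j-1$. For every $t'\in[1,M]$, the coarea formula and the isoperimetric inequality give
$$14\int_{\{P_{t'}<2^i\}}d(v)\,dv\ \ge\ \int_{2^{i-1}}^{2^i}2\sqrt{\pi\operatorname{area}\{P_{t'}<\sigma\}}\,d\sigma\ \ge\ 2^{3i/2}\sqrt{A_{i-1}} .$$
Fix $t$, and integrate this inequality over $t'$ in a subinterval of $[1,M]$ of length $2^{j-1}$ with endpoint $t$. All the sets $\{P_{t'}<2^i\}$ involved lie in $\{P_t<2^j\}$. A given point belongs to them for a set of $t'$ of measure at most $2^{i+1}$, and only if $d<2^{i/2}$. Therefore
$$56\int_{\{P_t<2^j\}}2^{-i/2}d\;\mathbf 1_{\{d<2^{i/2}\}}\,dv\ \ge\ 2^j\sqrt{A_{i-1}} .$$
The sum of the integrands over $i$ is at most 4. Hence
$$224\,A_j\ge\sum_{i=0}^{j-2}\sqrt{A_i}.$$
Since $j(j-1)/2\ge(j+1)^2/9$ for $j\ge2$, induction gives $A_j\ge(j+1)^2/2016^2$ whenever $2^j\le M-1$.

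Take the largest such $j$, so that $2^{j+1}\ge M$. As $D^2\ge M-1\ge2^j$, the set $\{P_t<2^j\}$ lies in a disc of radius $2D$. Thus $4\pi D^2\ge2^jA_j\gtrsim M\log^2M$. □

### 4.4. THREE VARIABLES

PROPOSITION 4.4. *If $n=3$ and $N$ is large, then $\sum_k\rho_k\lesssim N/\sqrt L$.*

*Proof.* Fix a type in the first direction with $\ell_1\ge1/L$, and let $1/L\le\rho\le2$. We show that the number $m(\rho)$ of $\rho$-cells of this type satisfies
$$m(\rho)\lesssim\frac{\ell_1N}{\rho^2L}. \tag{5}$$
These cells belong to $O(L^2)$ blocks, which share their first block coordinate $x$. We have $h\le h_1\le Lh$. Write $y=(x_2,x_3)$ and $\varepsilon=N^{-1/13}$.

*Step 1: on most cores there is a segment along which $\nabla_yu$ is almost constant.* For a $\rho$-cell $c$, let $E_c$ be the sum of the areas of the projections of $T(\text{core of }c)$ onto the coordinate planes $(1,2)$ and $(1,3)$.

By Lemma 4.1, the images of the cores in one block are at mutual distance at least $(h^2/(32L))^{1/3}$. A line meets only $O(N^{2/3}L^{1/3})$ of them. So $\sum_cE_c\lesssim N^{2/3}L^{1/3}$ in each block.

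Discard the cells with $E_c>N^{-1/6}$. There are $O(N^{5/6}L^{7/3})$ of them in all, which is negligible in (5).

For fixed $x_3$, the map $(x_1,x_2)\mapsto(T_1,T_2)$ is injective. By (4), its Jacobian on the core is at least
$$u_{11}u_{22}-u_{12}^2\ge(\rho/h_1)\,u_{22}.$$
The same holds with the indices 2 and 3 exchanged. Apply the area formula, and average over the segments crossing the core parallel to $e_1$. One such segment $\sigma_c$ satisfies
$$\int_{\sigma_c}(u_{22}+u_{33})\le\frac{2h_1}{\rho h}E_c\le2L^2E_c .$$
Also $\int_{\sigma_c}u_{11}\le16$ and $u_{12}^2+u_{13}^2\le u_{11}(u_{22}+u_{33})$. By the Cauchy–Schwarz inequality, $\nabla_yu$ varies along $\sigma_c$ by at most $6L\sqrt{E_c}$. This is at most $\varepsilon$ for each of the $m'$ remaining cells.

*Step 2: choice of a common slope.* On $\sigma_c$, the derivative $\partial_1u$ covers an interval of length at least $\rho/2$ in $[-8,8]$. Some number $s$ lies in the middle third of at least $\rho m'/96$ of these intervals. Call the corresponding cells *active*.

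On an active segment, $\partial_1u$ takes the three values $s$ and $s\pm\rho/6$. Let $(x_c,y_c)$ be the point where it equals $s$, and put $g_c=\nabla_yu(x_c,y_c)$.

Let $c,c'$ be active cells of one block, with $c'$ lying $\mu\ge1$ slabs after $c$ in the direction of increasing $x$. Apply monotonicity of $\nabla u$ to the point of $\sigma_c$ with slope $s+\rho/6$ and the point of $\sigma_{c'}$ with slope $s-\rho/6$. Their first coordinates differ by at least $\mu h_1/2$, and $|y_{c'}-y_c|\le1$. By Step 1,
$$\langle g_{c'}-g_c,\ y_{c'}-y_c\rangle\ge\frac{\rho\mu h_1}6-2\varepsilon. \tag{6}$$

*Step 3: a bound shared by all the blocks.* Define
$$w(y)=\min_{0\le x\le1}\big(u(x,y)-sx\big),$$
with $y$ ranging over the whole original square. This function is convex, with oscillation at most 1. It is also a minimum of functions with uniformly bounded Hessians, so it is $C^{1,1}$ in the open square. In block coordinates, $\nabla w(y_c)=g_c$ for every active cell.

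For a block $B$, let $\kappa_B$ be the diameter of $\nabla w([\frac18,\frac34]^2)$ in its coordinates. We claim that
$$\sum_B\kappa_B\lesssim L. \tag{7}$$

Put $Q'=[\frac1{16},\frac78]^2$. Two applications of Poincaré's inequality give an affine $l$ with
$$\|w-l\|_{L^1(Q')}\lesssim\int_{Q'}(w_{22}+w_{33}).$$
The gradient of a convex function on an inner square is bounded by a constant times its $L^1$ norm on the outer square (Evans and Gariepy, 1992, Section 6.3). Applied to $w-l$, this gives $\kappa_B\lesssim\int_{Q'}(w_{22}+w_{33})$.

In the original coordinates, the rectangles corresponding to $Q'$ have bounded overlap, and $\ell_i/16\le\omega(x_i)\le\ell_i$ on them. Hence, in those coordinates,
$$\sum_B\kappa_B\lesssim\iint_{\omega(x_2),\,\omega(x_3)\ge h/16}\Big(\frac{\omega(x_2)}{\omega(x_3)}w_{22}+\frac{\omega(x_3)}{\omega(x_2)}w_{33}\Big)\,dx_2\,dx_3 .$$
Now
$$\int_0^1\omega(x_2)w_{22}\,dx_2=w(0,x_3)+w(1,x_3)-2w(\tfrac12,x_3)\le2,$$
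and $\int_{\omega\ge h/16}dx_3/\omega(x_3)\lesssim L$. The other term is symmetric. This proves (7).

*Step 4: counting.* Order the $m_B$ active cells of $B$ by slab, and retain every $\mu$th one, where $\mu=\lceil18\varepsilon/(\rho h_1)\rceil$. For large $N$ we have $\mu\lesssim\varepsilon/(\rho h_1)$. By (6), the $M=\lceil m_B/\mu\rceil$ retained cells satisfy
$$\langle g_i-g_j,\ y_i-y_j\rangle\ge\varepsilon|i-j|.$$
If $M\ge2$, then $\kappa_B>0$, and the points
$$v_i=\frac{\kappa_By_i+g_i}{2\sqrt{\kappa_B\varepsilon}}$$
satisfy $|v_i-v_j|^2\ge|i-j|$. Their diameter is at most $\sqrt{\kappa_B/\varepsilon}$. Lemma 4.3 gives $M\log^2M\lesssim\kappa_B/\varepsilon$.

So either $M\le\varepsilon^{-1/2}$ or $M\lesssim\kappa_B/(\varepsilon L^2)$. In both cases,
$$m_B\le\mu M\lesssim\frac1{\rho h_1}\Big(\sqrt\varepsilon+\frac{\kappa_B}{L^2}\Big).$$
Summing over the $O(L^2)$ blocks and using (7), we obtain $\rho m'\lesssim1/(\rho h_1L)$. Since $1/h_1=\ell_1N$, this proves (5).

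Finally, the sum of the $\rho_k$ of the given type is
$$\int_0^2m(\rho)\,d\rho\lesssim\frac{\ell_1N}{\sqrt L}+\int_{L^{-1/2}}^2\frac{\ell_1N}{\rho^2L}\,d\rho\lesssim\frac{\ell_1N}{\sqrt L}.$$
The numbers $\ell_1$ have bounded sum over the types. The types with $\ell_1<1/L$ contain $O(N/L)$ intervals, each contributing at most 2. □

This completes the proof of Theorem 2.3.

## 5. A Radial Spline Perturbation

The tables of Section 3 are specially arranged. We now give a nonseparable perturbation that is defined for every table, and show that a polynomial gain also occurs for randomly placed cells.

Let $z_c$ be the center of $c$, and put $r=\sqrt n\,h/2$ and $\bar\alpha^c=\max_i\alpha_i^c$. For each cell with $\bar\alpha^c>0$, choose a length $\delta_c\in(0,1]$. Let $P_c$ be the $C^1$ quadratic spline that vanishes for $t\ge r+\delta_c$ and has
$$P_c'(t)=t\quad\text{on }[0,r],\qquad P_c'(t)=\frac{r(r+\delta_c-t)}{\delta_c}\quad\text{on }[r,r+\delta_c].$$

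LEMMA 5.1. *Suppose that, for every $x\in\mathbf x$, the sum of $\bar\alpha^cr/\delta_c$ over the cells with $|x-z_c|<r+\delta_c$ is at most $A$. Then*
$$q(x)=A\sum_ix_i(1-x_i)-2\sum_c\bar\alpha^cP_c(|x-z_c|) \tag{8}$$
*is a valid $C^{1,1}$ perturbation, and $\max q\lesssim A$.*

*Proof.* The Hessian of $P_c(|x-z_c|)$ has eigenvalues $P_c''(t)$ and $P_c'(t)/t$, where $t=|x-z_c|$. It is the identity inside $c$, and it is bounded below by $-(r/\delta_c)I$ on its support. The first term of (8) compensates for all the negative contributions.

Since $-r(r+\delta_c)/2\le P_c\le0$, we have $0\le q\le(n/4+r+1)A$. Validity follows from Lemma 2.1. □

Now let $N^{-n}\le p\le1$, and *mark* each cell independently with probability $p$. Marked cells carry $\alpha^c=(1,\dots,1)$, and the others carry zero.

The lengths $\delta_c$ are chosen in one pass up the tree of half-open dyadic cubes. Put $K=2\cdot4^n$, and choose $j_0$ with $2^{j_0}\le Np^{1/n}<2^{j_0+1}$.

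1. Give each marked cell to the cube of side $2^{-j_0}$ containing its center.
2. Each cube other than the root keeps as many of the cells it receives as possible, up to $K$, and passes the rest to its parent. The root keeps all that it receives.
3. Set $\delta_c$ equal to the side of the cube that keeps $c$.

Let $Y_0$ be the number of cells kept by the root. Since $r\lesssim2^{-j}$ for $j\le j_0$, only $O(1)$ cubes of each side $2^{-j}$ contribute at a given point to the sum in Lemma 5.1. That lemma therefore applies with
$$A=C_nh\,(2^{j_0}+Y_0),$$
where $C_n$ depends only on $n$.

THEOREM 5.2. *For this random table and the resulting perturbation (8),*
$$\mathbb E\max q\asymp\mathbb E\,G(\alpha)\asymp p^{1/n},\qquad\text{whereas}\qquad\mathbb E\,S(\alpha)\asymp\min\{1,pN^{n-1}\}.$$

*Proof.* A slab contains a marked cell with probability $1-(1-p)^{N^{n-1}}\asymp\min\{1,pN^{n-1}\}$. The estimate for $S$ follows from (2).

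Let $Y$ be the number of cells received by a cube. A cube of side $2^{-j_0}$ contains at most $4^n/p$ cell centers. For it,
$$\mathbb Ee^Y\le\exp\big((e-1)4^n\big)\le e^K.$$
Whenever $\mathbb Ee^Y\le e^K$, we have
$$\mathbb Ee^{(Y-K)_+}\le1+e^{-K}\,\mathbb Ee^Y\le2.$$
By independence of its $2^n$ children, the parent then satisfies $\mathbb Ee^Y\le2^{2^n}\le e^K$. Induction and Jensen's inequality give $\mathbb EY_0\le K$. Hence $\mathbb E\max q\lesssim h2^{j_0}\le p^{1/n}$.

For the lower bound we use Alexandrov's argument on the volume of the gradient image. Let $m_0$ be the number of marked cells with centers in $[\frac14,\frac34]^n$. Given any valid $\tilde q$, form its smoothing $u$ as in (3). On the cores of these cells, $\nabla^2u\succeq I$ and $|\partial_iu|\le8\max\tilde q$. By convexity, $\nabla u$ is injective on their union. Therefore
$$m_0(h/2)^n\le(16\max\tilde q)^n,$$
and so $G\ge hm_0^{1/n}/32$.

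The variable $m_0$ is binomial with mean at least $p(N/3)^n\ge3^{-n}$. By the Paley–Zygmund inequality, it is at least half its mean with probability bounded below in terms of $n$. Thus $\mathbb EG\gtrsim p^{1/n}$. Since $G\le\max q$, the proof is complete. □

**Illustration 2:** Take $p=N^{1-n}$, so that each slab contains one marked cell on average. The α spline has expected separation of order 1, as does the classical αBB underestimator. The radial spline, built from the same table, has expected separation of order $N^{-(n-1)/n}$.

## 6. Conclusion

For nonnegative α vectors on a uniform grid, taking maxima over slabs is optimal among separable perturbations. Against all valid perturbations, its worst-case loss has order $N^{3/4}$ in two variables, $N/\sqrt{\log N}$ in three, and $N$ in four or more. The loss occurs for smooth functions with bounded Hessians and exact Gerschgorin bounds. On the random tables of Section 5, a radial spline recovers the optimal order without further Hessian evaluations.

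These are statements about orders of magnitude in fixed dimension, and no computational comparison has been made. It remains open whether a construction as simple as (8) can come within a constant factor of $G(\alpha)$ for every table.
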